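# A 4π Speed Limit for Reversible Swarm Distribution Guidance under Flux Bounds on Planar Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how quickly a robotic swarm can be deployed from a base when its Markov matrices are reversible with respect to the desired distribution and the expected flux along each edge is at most $c$ agents per time instant. The arena is a nearest-neighbour square grid, the desired distribution is within a constant factor of uniform, and the number of agents tends to infinity before the arena grows. It is proved that, from a base that is small relative to the arena, no such policy deploys agents at an asymptotic average rate above $4\pi c$. This holds however many exits the base has and whatever information the policy uses. The local heuristic of Jang, Shin and Tsourdos attains this rate if the base is away from the boundary and each bin starts with a vanishing share of the swarm. If, in addition, the target is uniform and the base is central, the deployed agents follow the hyperbolic area density of a punctured torus. An example shows that non-reversible policies with the same stationary distribution and flux bounds can be faster by an arbitrarily large factor.

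## I. Introduction

This paper studies the time needed to spread a large swarm from a base over an arena whose paths have limited capacity. In probabilistic swarm distribution guidance, agents move independently between bins according to Markov matrices that have the desired distribution as a stationary vector [1]–[3]. The usual way of securing this property is to make the matrices *reversible*.

Most designs measure speed by an eigenvalue or a coefficient of ergodicity [3]–[6], and some also constrain the traffic between bins [4], [7]. Jang, Shin and Tsourdos [1, Section IV-B] impose *upper flux bounds* throughout the mission. They propose a reversible heuristic that uses every edge as heavily as the bounds and a local feedback gain permit, and they do not determine how far it is from optimal.

Two general lower bounds on the deployment time are available. The first counts the exits of the base, and suggests that a larger base can be deployed faster. The second comes from thermodynamic speed limits, which relate speed to entropy production [8], [9]. The bound of [8] involves the total activity of the chain and, under per-edge constraints, tends to zero as the arena grows. We are not aware of any work that determines the best deployment rate under reversibility and flux bounds together.

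We determine this rate for square grids, in the large-swarm limit and for targets comparable to the uniform one. Let $N$ be the number of agents and $c$ the flux bound.

Firstly, every reversible policy needs at least $(1-o(1))N/(4\pi c)$ time instants to deploy from a base whose diameter is small relative to the arena (Theorem 1). Agents may cross the perimeter of the base sooner, but they then pile up nearby.

Secondly, the heuristic of [1] attains this bound if the base is away from the boundary and each of its bins holds a vanishing share of the swarm (Theorem 2). In this regime, neither global information nor memory improves the rate. The heuristic also reaches any fixed accuracy in $O(N/c)$ instants, uniformly in the size of the arena (Theorem 3).

Finally, for a uniform target and such a base at the centre, we identify the shape of the swarm throughout deployment (Theorem 4).

The constant $4\pi$ is familiar from planar logarithmic diffusion, i.e., two-dimensional Ricci flow. Vázquez showed that a point mass for that equation persists and loses mass at rate $4\pi$ [10]. Topping and Yin obtained sharp smoothing estimates using hyperbolic comparison metrics [11], [12]. That continuum picture is theirs. The contribution here is that $4\pi$ is the optimal value of a control problem over all reversible policies. It is attained on the lattice even though the flux saturates and the continuum approximation fails near the base.

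Section II sets up the model, and Section III proves the four theorems. Section IV applies them to the algorithm of [1] and constructs a faster non-reversible policy. Section V concludes, and the Appendix justifies the large-swarm limit.

### Notations

We write $x_+=\max(x,0)$ and $\mu(E)=\sum_{i\in E}\mu_i$. Adjacent bins are denoted by $i\sim l$. For an undirected edge $e=\{i,l\}$, $|\nabla_e f|=|f_i-f_l|$. The letter $C$ denotes constants that depend only on $\kappa$ in Assumption 1.

**Table I. Nomenclature**

| Symbol | Description |
|---|---|
| $\mathcal B$ | The $L\times L$ grid of bins (Definition 1) |
| $\Theta$ | Desired swarm distribution (Assumption 1) |
| $P_k$, $c$ | Markov matrix and flux bound (Definition 2) |
| $\mu$, $r$ | Swarm distribution and relative density $r_i=\mu_i/\Theta_i$ |
| $\gamma_{il}$ | Utilisation of an edge (Eqn. (2)) |
| $D_\lambda$ | Backlog above level $\lambda$ (Definition 5) |

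## II. Preliminaries

### A. Definitions

**Definition 1** (*Arena*). The set of bins is $\mathcal B=\{1,\dots,L\}^2$, with an edge between bins at distance one. There are $N$ agents, of which $n_k[i]$ are in bin $i$ at time instant $k$.

**Assumption 1** (*Desired distribution*). Throughout, $\kappa^{-1}\le L^2\Theta_i\le\kappa$ for all $i$, where $\kappa\ge1$ is fixed.

**Definition 2** (*Policy*). At each instant, a policy selects a row-stochastic matrix $P_k$ supported on the edges and the diagonal. The choice may depend on the entire history of the swarm. The agents then move independently according to $P_k$. The policy is *flux-bounded* and *reversible*, respectively, if for all $i\sim l$,

$$n_k[i]P_k[i,l]\le c,\qquad \Theta_iP_k[i,l]=\Theta_lP_k[l,i].\tag{1}$$

Put $r_i=n_k[i]/(N\Theta_i)$. Under (1), the expected net flux from $i$ to $l$ equals $c\,\gamma_{il}\,\sigma(r_i,r_l)$, where

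$$\gamma_{il}=\frac{\max(n_k[i]P_k[i,l],\,n_k[l]P_k[l,i])}{c}\in[0,1],\qquad \sigma(a,b)=\frac{a-b}{\max(a,b)},\tag{2}$$

and $\sigma(0,0)=0$.

**Definition 3** (*Saturating policy*). A policy satisfying (1) is *saturating* if there are $\eta>0$ and $n_*$, independent of $N$, such that:

(a) $\gamma_{il}\ge\eta$ whenever $i$ or $l$ holds at least $n_*$ agents;

(b) $\gamma_{il}=1$ on all edges whenever every bin holds at least $n_*$ agents.

As in [1], the swarm is large compared with both the number of bins and the flux bound. We therefore let $N\to\infty$ with $L$ and $c$ fixed, and measure time by $t=ck/N$.

**Definition 4** (*Trajectories*). A *reversible trajectory* is a Lipschitz curve $\mu(t)$ of probability vectors such that, for almost every $t$,

$$\dot\mu_i=-\sum_{l\sim i}\gamma_{il}(t)\,\sigma(r_i,r_l),\qquad r_i=\mu_i/\Theta_i,\tag{3}$$

with measurable $\gamma_{il}=\gamma_{li}\in[0,1]$. It is *saturated* if $\gamma\equiv1$. The support of $\mu(0)$ is called the *base*.

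**Lemma 1.** *Every initial distribution has exactly one saturated trajectory, which is positive and continuously differentiable for $t>0$.*

*Suppose that $n_0/N\to\mu(0)$. Under any policies satisfying (1), the processes $n_{\lfloor tN/c\rfloor}/N$ are tight, and every limit is almost surely a reversible trajectory. Under a saturating policy, they converge in probability to the saturated trajectory, uniformly on bounded time intervals.*

The proof is in the Appendix.

**Definition 5** (*Backlog*). The backlog above level $\lambda>0$ is

$$D_\lambda(t)=\sum_i\big(\mu_i(t)-\lambda\Theta_i\big)_+.$$

Thus $D_1$ is the total variation distance from $\Theta$. For large $\lambda$, $D_\lambda$ is the fraction of the swarm that is still piled up far above its desired density. The rest is regarded as *deployed*.

By (3), for almost every $t$,

$$\dot D_\lambda=-\sum_{i\sim l:\ r_i>\lambda\ge r_l}\gamma_{il}\,\sigma(r_i,r_l)\le0.\tag{4}$$

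Since $D_\lambda=0$ exactly when $\max r\le\lambda$, the maximum of $r$ never increases. Since $D_\lambda\ge1-\lambda$, with equality exactly when $\min r\ge\lambda$, the minimum never decreases.

### B. Problem Statement

The following questions are considered.

**Question 1.** How fast can a reversible flux-bounded policy clear the backlog of a small base?

**Question 2.** Does a policy using only local information attain that rate, and what distribution does it produce?

**Question 3.** Is the limit caused by reversibility, or already by the weaker requirement $\Theta P_k=\Theta$?

## III. The Deployment Rate of Reversible Policies

### A. The Geometric Inspiration

For $a\ge b>0$ we have $\sigma(a,b)=1-e^{-(\log a-\log b)}$. Where $r$ varies slowly, the saturated equation therefore resembles $\partial_tr=\Delta\log r$. A radial flux $\beta$ then requires $r$ to decay like $|x|^{-\beta/2\pi}$. If $\beta>4\pi$, such a profile keeps almost all of its mass near the source. This argument only motivates the results, and the proofs do not use it.

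### B. A Speed Limit for Every Reversible Policy

As in [8], [9], we compare transport with entropy dissipation. The sharp constant comes from a logarithmic weight. The entropy is flattened at high densities so that large and irregular bases are also covered.

**Theorem 1.** *Suppose that the base lies within distance $\rho\ge1$ of some bin, and that $\chi:=\log(L/\rho)\ge2$. Then every reversible trajectory satisfies*

$$D_\lambda(t)\ge1-4\pi t-C\,\frac{\log\chi}{\chi}\qquad\text{for all }t\ge0\text{ and }1\le\lambda\le\chi .$$

*Proof.* We may assume $t\le1$. Take the given bin as the origin and set $u_i=\log\max(1,|i|/\rho)$. Then

$$|\nabla_eu|\le\frac1\rho,\qquad \sum_e|\nabla_eu|^2\le2\pi\chi+C,\qquad \sum_ie^{-2u_i}\le C\rho^2\chi.\tag{5}$$

Indeed, for $|i|\ge2\rho$, the squared increments along the rightward and upward edges at $i$ add up to $|i|^{-2}+O(|i|^{-3})$. The other $O(\rho^2)$ edges contribute $O(1)$. Both sums are then bounded by comparison with integrals.

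Let $x_i=(\rho/L)^2r_i$, so that $\sum_ix_i\le\kappa\rho^2$. Define

$$\Phi(x)=x\log x-(1+x)\log(1+x)\le0,$$

$$H=(L/\rho)^2\sum_i\Theta_i\Phi(x_i),\qquad U=\sum_i\mu_iu_i .$$

Orient each edge so that $x_i\ge x_l$, and let $J_e=\gamma_{il}\sigma(x_i,x_l)\ge0$. Because $\Phi''(x)=1/(x(1+x))$ is decreasing,

$$\Phi'(x_i)-\Phi'(x_l)\ge(x_i-x_l)\Phi''(x_i)\ge\frac{J_e}{1+x_i}.$$

Summation by parts and (5) give

$$\frac{d}{dt}(H+4U)\le\sum_e\Big(4J_e|\nabla_eu|-\frac{J_e^2}{1+x_i}\Big)\le4\sum_e(1+x_i)|\nabla_eu|^2\le8\pi\chi+C.$$

When some bins are empty, the integrated inequality follows by using $\Phi(x+\varepsilon)$ and letting $\varepsilon\downarrow0$, since $\Phi''(x_i+\varepsilon)$ converges monotonically. As $H(0)\le0$ and $U(0)=0$,

$$H(t)+4U(t)\le8\pi\chi t+C.\tag{6}$$

For $v\ge\log2$, we have $\min_{x\ge0}(\Phi(x)+vx)=\log(1-e^{-v})\ge-2e^{-v}$. Taking $v=2u_i+\log\chi$ in bin $i$ yields

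$$H+2U+\log\chi\ge-\frac{2\kappa}{\rho^2\chi}\sum_ie^{-2u_i}\ge-C.$$

Together with (6), this gives $U(t)\le4\pi\chi t+\log\chi+C$.

Finally, let $B=\{i:|i|\le L/\chi\}$. Then $\Theta(B)\le C/\chi^2$, and $u\ge\chi-\log\chi$ outside $B$. Hence

$$D_\lambda(t)\ge\mu(B)-\lambda\Theta(B)\ge1-\frac{U(t)}{\chi-\log\chi}-\frac C\chi,$$

which proves the claim. ∎

### C. Analysis of the Saturated Trajectory

We begin with three order properties. Part (ii) uses the scaling argument of Bénilan and Crandall [13]. We set $\sigma(a,\infty)=-1$.

**Lemma 2.** *Let $r$ be the relative density of a saturated trajectory.*

*(i) Let $\Omega\subseteq\mathcal B$. Let $\bar r$ take values in $(0,\infty]$ for $t>0$, be finite and Lipschitz on $\Omega$, and satisfy $\Theta_i\dot{\bar r}_i\ge-\sum_{l\sim i}\sigma(\bar r_i,\bar r_l)$ there. Suppose that $r\le\bar r$ on $\Omega$ at $t=0$, and on the outer neighbours of $\Omega$ for all $t>0$. Then $r\le\bar r$ on $\Omega$ at all times.*

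*(ii) $\dot\mu_i\le\mu_i/t$ for all $i$ and $t>0$.*

*(iii) If the whole base lies at least $d\ge1$ columns, or rows, to one side of bin $i$, then $r_i(t)\le5\kappa t(L/d)^2$.*

*Proof.* (i) Let $S=\{i\in\Omega:r_i>\bar r_i\}$. Edges inside $S$ cancel, so almost everywhere

$$\frac d{dt}\sum_{i\in\Omega}\Theta_i(r_i-\bar r_i)_+\le-\sum_{i\in S,\ l\notin S,\ i\sim l}\big[\sigma(r_i,r_l)-\sigma(\bar r_i,\bar r_l)\big].$$

Each bracket is non-negative, because $\sigma$ increases in its first argument and decreases in its second.

(ii) For $\alpha\ge1$, the function $\alpha r(t/\alpha)$ solves the same equation with larger initial data. By (i), $r(t)/t$ is non-increasing.

(iii) Suppose that the base lies to the right and begins in column $m+1$. Put $\omega=\pi/(2m+1)$ and $w_x=\cos(\omega(x-\frac12))$. Then $w_0=w_1\ge\dots\ge w_{m+1}=0$ and $w_x^2-w_{x-1}w_{x+1}=\sin^2\omega$.

In column $x$, set $\bar r=2\kappa L^2t\sin^2\omega/w_x^2$. For $1\le x\le m$, the net inflow into a bin is

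$$\frac{w_x^2}{w_{x-1}^2}-\frac{w_{x+1}^2}{w_x^2}=\frac{\sin^2\omega\,(w_x^2+w_{x-1}w_{x+1})}{w_{x-1}^2w_x^2}\le\frac{2\sin^2\omega}{w_x^2}\le\Theta_i\dot{\bar r}_i .$$

Thus (i) applies on the first $m$ columns. If $m+1-x\ge d$, then $w_x\ge\sin(\omega d)\ge2\omega d/\pi$. The bound follows from $\pi^2/2<5$. ∎

For $h:\mathcal B\to\mathbb R$, write

$$E_s=\{i:h_i>s\},\qquad V(s)=|E_s|,\qquad F(s)=\sum_{i\in E_s,\ l\notin E_s,\ i\sim l}\big(1-e^{-(h_i-h_l)}\big).$$

When $h=\log r$, $F(s)$ is the saturated flux out of $E_s$. For an integer $j\ge0$, let

$$\beta_j=\min\big(4\pi,\,4\sqrt{j+1}\big).$$

Note that $\beta_0=4$, and that $\beta_9=4\pi$ because $\pi^2<10$.

The next lemma is a counterpart of the Brezis–Merle inequality [14] for a saturating lattice flux. Level-set arguments on graphs appear in [15]. Here the lattice isoperimetric inequality handles only the small level sets, and the Euclidean one supplies the sharp constant.

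**Lemma 3.** *For $0<\beta<\beta_j$, there is $\Lambda=\Lambda(\beta,j)>0$ with the following property. If $E_a$ contains no boundary bin, $F\le\beta$ on $[a,a+\Lambda]$, and $V(a+\Lambda)>j$, then*

$$V(a+\Lambda)\le\tfrac12e^{-\Lambda}V(a).$$

*Proof.* Assume $a=0$. Choose $K$ with $4\sqrt{j+1}\,(1-e^{-K})>\beta$. Choose $\theta\in(0,\frac12)$ so that $z=\sqrt{4\pi}(1-\theta)$ satisfies $z^2>\beta$. Then choose an integer $V_0$ so large that

$$p:=z\Big(\frac z\beta-\frac1{\sqrt{3\theta^2V_0}}\Big)>1.$$

Finally, take $\Lambda$ so large that $\Lambda'=\Lambda-KV_0$ is positive and $\theta^{-2}e^{-p\Lambda'}\le\frac12e^{-\Lambda}$.

*Step 1: small level sets.* A finite set $E\subset\mathbb Z^2$ has at least two boundary edges in every row and every column that it meets. It therefore has at least $4\sqrt{|E|}$ boundary edges.

Suppose that $E_s=E_{s+K}$ for some $s\in[0,\Lambda-K]$. Then $h$ drops by more than $K$ across every boundary edge, which gives $F(s)>\beta$, a contradiction. Hence $V(s)\ge V(s+K)+1$ on this range, and $V(\Lambda')\ge V_0$.

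*Step 2: interpolation.* Extend $\min(h_+,\Lambda')$ by zero to $\mathbb Z^2$. Split all unit squares along parallel diagonals, and let $f$ be the piecewise linear interpolant.

Put $\phi(y)=y^2/(1+y)$, so that $\phi(y)\le y(1-e^{-y})$. On a triangle whose legs have absolute increments $y_1,y_2$, we have $\phi(|\nabla f|)\le\phi(y_1)+\phi(y_2)$. Each edge is a leg of two triangles of area $\frac12$. Since $E_0$ avoids the boundary, every edge on which $f$ varies belongs to the arena. Therefore

$$\int_{\mathbb R^2}\phi(|\nabla f|)\le\sum_e|\nabla_ef|\big(1-e^{-|\nabla_eh|}\big)=\int_0^{\Lambda'}F(s)\,ds\le\beta\Lambda'.\tag{7}$$

Let $A(s)$ be the area of $\{f\ge s\}$, and put $b=(1-\theta)\Lambda'$. The triangles around a lattice point form a hexagon of area $3$. Shrinking these hexagons by the factor $\theta$ makes them disjoint, and $f\ge b$ on the shrunken hexagons centred in $E_{\Lambda'}$. Thus

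$$A(0+)\le3V(0),\qquad A(b)\ge3\theta^2V(\Lambda')\ge3\theta^2V_0.\tag{8}$$

*Step 3: isoperimetry.* Let $G=\{0<f<b\}$. The coarea formula and the planar isoperimetric inequality give

$$I:=\int_G\frac{|\nabla f|}{\sqrt{A(f)}}\ge\sqrt{4\pi}\,b=z\Lambda'.$$

The decreasing rearrangement $f^*$ satisfies $A(f^*(v))\ge v$, so

$$\int_G\frac1{A(f)}\le Y:=\log\frac{A(0+)}{A(b)}.$$

By the Cauchy–Schwarz inequality and (7),

$$I^2\le\beta\Lambda'\int_G\frac{1+|\nabla f|}{A(f)}\le\beta\Lambda'\Big(Y+\frac I{\sqrt{A(b)}}\Big).$$

Hence $Y\ge I\big(I/(\beta\Lambda')-A(b)^{-1/2}\big)\ge p\Lambda'$. By (8),

$$V(\Lambda)\le V(\Lambda')\le\theta^{-2}e^{-p\Lambda'}V(0)\le\tfrac12e^{-\Lambda}V(0).\qquad∎$$

**Assumption 2** (*Interior base*). The base is at distance at least $L/4$ from every boundary bin.

Let $\nu=(\max_i\Theta_i)(\max_ir_i(0))$. No bin ever holds more than the fraction $\nu$ of the swarm, and $\nu\le\kappa^2\max_i\mu_i(0)$.

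**Theorem 2.** *For every $\delta\in(0,1)$, there is $\lambda$, depending only on $\delta$ and $\kappa$, such that every saturated trajectory satisfying Assumption 2 obeys, for all $t\ge0$,*

$$D_\lambda(t)\le\max(1-4\pi t,\ 9\nu)+\delta\qquad\text{and}\qquad D_\lambda(t)\le(1-4t)_++\delta.$$

*Proof.* We show that $D_\lambda(t)\le\max(1-\beta_jt,j\nu)+\delta$ for $j\in\{0,9\}$, and take the larger of the two resulting values of $\lambda$. By (4), it suffices to treat $t\le1$.

Let $h=\log r(t)$ and $a_0=\log(80\kappa)$. By Lemma 2(iii), $E_{a_0}$ contains no boundary bin. Set

$$\zeta=\delta/30,\qquad \Lambda=\Lambda(\beta_j-\zeta,j),\qquad \varepsilon=\tfrac12\zeta^2e^{-\Lambda}.$$

The function $g(s)=e^sV(s)\max_i\Theta_i$ satisfies

$$\int_{\mathbb R}g(s)\,ds\le\kappa^2,\qquad \mu(E_s\setminus E_{s+\Lambda})\le e^\Lambda g(s).\tag{9}$$

Moreover, for $s\ge a$, Lemma 2(ii) gives

$$F(s)-F(a)=\sum_{i\in E_a\setminus E_s}\dot\mu_i\le\frac{\mu(E_a\setminus E_s)}t.\tag{10}$$

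We claim that, for $\zeta\le t\le1$ and $a\ge a_0$,

$$F(a)\le\beta_j-2\zeta\ \text{ and }\ g(a)\le\varepsilon\quad\Longrightarrow\quad\mu(E_a)\le j\nu+\zeta.\tag{11}$$

Put $s_q=a+q\Lambda$, and suppose that $g(s_q)\le2^{-q}\varepsilon$ for $0\le q\le m$. This holds for $m=0$. By (9), $\mu(E_a\setminus E_{s_{m+1}})\le\zeta^2$. By (10), $F\le\beta_j-\zeta$ on $[a,s_{m+1}]$.

If $V(s_{m+1})\le j$, the conclusion of (11) follows. Otherwise, Lemma 3 gives $g(s_{m+1})\le g(s_m)/2$, and the induction continues. It must stop because $V$ eventually vanishes. This proves (11).

Now set $W=\kappa^2/(\varepsilon\zeta)$, $\lambda=e^{a_0+W}$, and

$$\bar D(t)=\frac1W\int_{a_0}^{a_0+W}D_{e^a}(t)\,da,\qquad\text{so that}\quad D_\lambda\le\bar D\le1.$$

Suppose that $D_\lambda(t)>j\nu+\zeta$. By (4), $\mu(E_a)>j\nu+\zeta$ at all earlier times and for all $a\in[a_0,a_0+W]$. At each time in $[\zeta,t]$, (11) then gives $F(a)>\beta_j-2\zeta$ unless $g(a)>\varepsilon$. By (9), the exceptional levels have measure at most $\zeta W$. Integrating (4),

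$$D_\lambda(t)\le\bar D(t)\le1-(1-\zeta)(\beta_j-2\zeta)(t-\zeta)\le1-\beta_jt+30\zeta.$$

The same inequalities are trivial for $t<\zeta$. ∎

Theorems 1 and 2 together determine the optimal rate.

**Corollary 1.** *Consider arenas and bases satisfying Assumption 2, with $L/\rho\to\infty$. Let $\lambda\to\infty$ with $\lambda\le\log(L/\rho)$. Along the saturated trajectory,*

$$D_\lambda(t)\to\begin{cases}(1-4\pi t)_+&\text{if }\max_i\mu_i(0)\to0,\\[2pt](1-4t)_+&\text{if the base is a single bin.}\end{cases}$$

*In either case, no sequence of reversible trajectories with the same initial distributions has a smaller lower limit at any $t$.*

*Proof.* Only the lower bound for a single bin remains. That bin has four edges, so it retains mass at least $1-4t$. Hence $D_\lambda(t)\ge1-4t-\lambda\kappa/L^2$. ∎

**Remark 1** (*Ten bins suffice*). Let $\Theta$ be uniform, and let $\mu(0)$ be uniform on ten bins of a small interior base. Then $9\nu=9/10$, so the rate $4\pi$ is attained at least until a tenth of the swarm is deployed. A $3\times3$ base has only $12<4\pi$ exits. The coefficient $9$ in Theorem 2 therefore cannot be reduced.

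Once the backlog is cleared, the remaining error decays on the same timescale.

**Theorem 3.** *Every saturated trajectory, from any initial distribution, satisfies $D_1(t)\le120\kappa/t$.*

*Proof.* We may assume $t\ge120$. Let $h=\log r(t)$. By Lemma 2(ii),

$$F(s)=\sum_{i\notin E_s}\dot\mu_i\le1/t\qquad\text{for all }s.$$

In particular, every edge has $1-e^{-|\nabla_eh|}\le\frac12$, and so $|\nabla_eh|\le2(1-e^{-|\nabla_eh|})$.

Let $m$ be a median of the values of $h$, and put $\Lambda=8e/t<\frac12$. For $s\ge m$, the function $f=\min((h-s)_+,\Lambda)$ satisfies

$$\sum_e|\nabla_ef|^2\le2\int_s^{s+\Lambda}F\le2\Lambda/t.$$

A set $E$ of at most $L^2/2$ bins has at least $\min(L,2\sqrt{|E|})\ge\sqrt{|E|}$ boundary edges within the arena [16]. Since $f$ varies on at most $4V(s)$ edges,

$$\Lambda\sqrt{V(s+\Lambda)}\le\sum_e|\nabla_ef|\le\sqrt{8V(s)\Lambda/t}.$$

Thus $V(s+\Lambda)\le V(s)/e$. The same argument applies to $-h$, so $\Theta(\{|h-m|>x\})\le\kappa e^{1-x/\Lambda}$. Consequently,

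$$\|e^{-m}\mu-\Theta\|_1\le\int_0^\infty e^x\,\kappa e^{1-x/\Lambda}\,dx\le2e\kappa\Lambda\le120\kappa/t.$$

Comparing total masses gives the same bound for $|e^{-m}-1|$. Hence $2D_1=\|\mu-\Theta\|_1\le240\kappa/t$. ∎

### D. The Shape of the Deployed Swarm

Let $\Theta$ be uniform. Rescale the arena to $Q=[-\frac12,\frac12]^2$, so that bin $i$ is a cell of side $1/L$ with centre $z_i$. Then $r(t)$ is a step function with integral one.

Let $\frac12\varphi(z)|dz|^2$ be the complete conformal metric of curvature $-1$ on the torus $\mathbb R^2/\mathbb Z^2$ punctured at the origin. The curvature equation and the Gauss–Bonnet theorem give

$$\Delta\log\varphi=\varphi,\qquad\int_Q\varphi=4\pi.$$

For $0<\varepsilon<\frac14$, define $\varphi_\varepsilon$ likewise on the torus minus the closed disc of radius $\varepsilon$. We use the following standard properties of hyperbolic metrics [17]. The function $\varphi_\varepsilon$ is smooth and positive, solves the same equation, and tends to infinity at the circle. It converges to $\varphi$ locally uniformly as $\varepsilon\downarrow0$. By uniqueness, it is invariant under reflection in the sides of $Q$.

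**Theorem 4.** *Let $\Theta$ be uniform and $L\to\infty$. Suppose that the rescaled base shrinks to the origin and that $\max_i\mu_i(0)\to0$. For $0<t\le1/(4\pi)$, the saturated trajectory satisfies $r(t)\to t\varphi$ in $L^1$ outside every neighbourhood of the origin. In particular,*

$$\mu(t)\rightharpoonup(1-4\pi t)\,\delta_0+t\,\varphi(z)\,dz.$$

*Proof.* Fix $\varepsilon$. For large $L$, Lemma 2(iii) gives $r_i(t)\le20t/\varepsilon^2$ at all times whenever $|z_i|>\varepsilon$. Choose $\varepsilon'\in(\varepsilon,2\varepsilon)$ such that $\varphi_\varepsilon\ge20/\varepsilon^2$ on $\varepsilon<|z|\le\varepsilon'$. Put

$$\Omega=\{i:|z_i|>\varepsilon'\},\qquad \bar r_i(t)=(1+\varepsilon)\,t\,\varphi_\varepsilon(z_i).$$

For large $L$, $\Omega$ is initially empty of agents, and $r\le\bar r$ on its outer neighbours.

We have $\sigma(a,b)=S(\log a-\log b)$, where $S$ is odd and $S'(y)=e^{-|y|}$. The mean value theorem, applied in each coordinate direction, gives uniformly on $\Omega$

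$$-\sum_{l\sim i}\sigma(\bar r_i,\bar r_l)=L^{-2}\big(\Delta\log\varphi_\varepsilon(z_i)+O_\varepsilon(1/L)\big).$$

This also holds at boundary bins, where a missing neighbour would contribute zero by reflection symmetry. For large $L$, the right-hand side is at most $L^{-2}(1+\varepsilon)\varphi_\varepsilon(z_i)=\Theta_i\dot{\bar r}_i$. By Lemma 2(i), $r\le\bar r$ on $\Omega$. Letting $L\to\infty$ and then $\varepsilon\downarrow0$ shows that

$$(r(t)-t\varphi)_+\to0\quad\text{uniformly on }\{|z|\ge s\},\text{ for every }s>0.\tag{12}$$

Next, fix $\delta$ and take $\lambda$ from Theorem 2. Since $\int_{|z|<s}r\le D_\lambda(t)+\lambda\pi s^2$,

$$\int_{|z|\ge s}(t\varphi-r)\le4\pi t-1+D_\lambda(t)+\lambda\pi s^2\le9\nu+\delta+\lambda\pi s^2.$$

Combining this with (12) and $\nu\to0$,

$$\limsup_{L\to\infty}\int_{|z|\ge s}|r-t\varphi|\le\delta+\lambda\pi s^2.$$

The left-hand side can only increase as $s$ decreases. Letting $s\downarrow0$ and then $\delta\downarrow0$ shows that it vanishes for every $s$. The remaining mass converges to the atom at the origin. ∎

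**Remark 2** (*Exact error curves*). Under the hypotheses of Theorem 4, the Hellinger distance used as the performance index in [1] and the total variation distance satisfy

$$D_H(\Theta,\mu(t))^2\to1-\sqrt t\int_Q\sqrt\varphi,\qquad D_1(t)\to1-\int_Q\min(1,t\varphi).$$

Indeed, the disc $|z|<s$ contributes only $O(s)$ to $\int\sqrt r$ and to $\int\min(1,r)$. The second curve has slope $-4\pi$ at $t=0$. Thus the constant in Theorem 1 is also sharp for $\lambda=1$.

## IV. Implementation Examples

### A. Example I: The Local Heuristic

Algorithm 3 of [1] sets $P_k[i,l]=\Theta_lQ_k[i,l]$ on each edge, starting from

$$Q_k[i,l]=\min\Big(\frac c{n_k[i]\Theta_l},\ \frac c{n_k[l]\Theta_i}\Big).\tag{13}$$

It then lowers $Q_k$ twice. Each time, the entry of an edge is multiplied by the value, at one of its two ends, of

$$\min\Big(1,\ \frac{\bar\xi_k[i]}{\sum_{l\sim i}\Theta_lQ_k[i,l]}\Big).\tag{14}$$

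Here $\bar\xi_k[i]\in[\epsilon_\xi,1]$ is the local feedback gain. To avoid division by zero, we count an empty bin as holding one agent in (13).

**Corollary 2.** *For fixed $\epsilon_\xi>0$, this algorithm is saturating. Its large-swarm limit therefore satisfies Theorems 2–4 and Corollary 1 under their respective hypotheses.*

*Proof.* Equation (13) satisfies (1), and symmetric lowering preserves this. Before lowering, $\gamma_{il}=1$ whenever one end holds at least $\kappa^2$ agents.

The denominator in (14) is at most $4c/\max(1,n_k[i])$. Each factor is thus at least $\min(1,\epsilon_\xi/(4c))$, and all factors equal one when every bin holds at least $4c/\epsilon_\xi$ agents. Definition 3 holds with

$$\eta=\min(1,\epsilon_\xi/(4c))^2,\qquad n_*=\max(\kappa^2,4c/\epsilon_\xi).\qquad∎$$

### B. Example II: Circulating Policies

Requirement (R3) of [1] asks only for $\Theta P_k=\Theta$, and reversibility is adopted there as a sufficient condition. The following example shows how much this choice can cost.

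**Theorem 5.** *Let $\Theta$ be uniform and fix an integer $b\ge3$. For large even $L$, there are a base of $b$ equally loaded bins within distance $O_b(1)$ of the centre, and a flux-bounded policy with $\Theta P_k=\Theta$, whose large-swarm limit satisfies $D_1(3/b)\to0$ as $L\to\infty$.*

By Theorem 1, every reversible policy from this base is asymptotically slower by a factor of at least $b/(12\pi)$.

*Proof.* Divide the arena into $b$ convex sectors of equal area, with apex at the centre, and tile it by $2\times2$ blocks. In each sector, take the blocks meeting the open convex set of points farther than $5$ from both bounding lines. These blocks are connected through their sides, cover all but $O(L)$ bins of the sector, and come within $O_b(1)$ of the centre.

Walking around a spanning tree of the blocks gives a cycle through all their bins [18]. Its length is $m=(1+o(1))L^2/b$. Choose as a base bin an outside neighbour of the cycle near the centre. It lies in the same sector, so it is distinct from the other base bins and belongs to no cycle. Number the cycle $0,\dots,m-1$, starting from a bin adjacent to the base bin.

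Let each agent on the cycle advance at rate $q=bm/3$. Write $x(t)$ and $y_v(t)$ for the limiting masses of the base bin and of cycle bin $v$. Let agents switch between the base bin and bin $0$, in both directions, at rate $1/(3(x-y_0))$. Both motions preserve the uniform distribution.

The net injection rate is $\frac13$. Hence $x(t)=1/b-t/3$ and, with $\Pi_a$ a Poisson variable of mean $a$,

$$y_v(t)=\frac13\int_0^t\mathrm{Prob}(\Pi_{qs}\equiv v\bmod m)\,ds=\frac1{3q}\sum_{n\ge0}\mathrm{Prob}(\Pi_{qt}>v+nm).$$

Stop all motion in the sector at $t_1=(m-4)/q<3/b$. Until then, the terms with $n\ge1$ sum to at most $qt/m\le1$. Thus $y_v\le2/(3q)$ and $x\ge4/(3q)\ge2y_0$. Every one-way flux is therefore at most $\frac23$, in units of $c$.

At time $t_1$, we have $y_v\ge\mathrm{Prob}(\Pi_{m-4}>v)/(bm)$. This is $(1-o(1))L^{-2}$ uniformly for $v\le m-m^{2/3}$. It follows that $D_1(3/b)\to0$.

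For finite $N$, use $P_k=I+(c/N)R(ck/N)$, where $R(t)$ is the deterministic rate matrix just described. The agents are independent. By Hoeffding's inequality and a union bound over $O(N)$ instants, their empirical distribution follows the limiting masses uniformly, with probability tending to one. Replacing $P_k$ by $I$ whenever it would violate the flux bound therefore does not change the limit. ∎

## V. Conclusion

This paper determined the optimal deployment rate of reversible flux-bounded guidance on large square grids, for targets comparable to the uniform one. From a small interior base whose bins each hold a vanishing share of the swarm, the rate is $4\pi c$, and the local heuristic of [1] attains it. Adding exits or global information does not raise this limit, whereas circulating policies can exceed it by any factor.

The results take $N\to\infty$ first, and the error in Theorem 1 decays only logarithmically in $L/\rho$. They therefore do not give accurate numerical predictions for small arenas. Bounds for $N$ and $L$ growing together, and the best reversible policy for a prescribed small total variation error, remain open.

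## Appendix

### A. Regarding the Large-Swarm Limit in Lemma 1

*Proof of Lemma 1.* We first prove positivity for any trajectory with $\gamma\ge\eta>0$. Suppose that (3) holds at a time $t>0$ at which the set $Z$ of empty bins is non-empty. The derivative of $\mu(Z)$ is zero, since this function is at its minimum. However, (3) gives an inflow of at least $\eta$. Hence all bins are positive at almost every time. Since $\min r$ is non-decreasing, they are positive for every $t>0$.

A saturated trajectory is therefore continuously differentiable for $t>0$. It is unique by Lemma 2(i), whose proof uses only the equation and positivity.

Next, let $X^N_{il}(t)$ be the net number of crossings from $i$ to $l$ before instant $\lfloor tN/c\rfloor$, divided by $N$. By (1) and (2), its increments have conditional mean $(c/N)\gamma_{il}\sigma(r_i,r_l)$ and conditional variance at most $2c/N^2$. Its martingale part has variance at most $2t/N$, and vanishes locally uniformly by Doob's inequality. Its interpolated compensator is $1$-Lipschitz. The processes are thus jointly tight.

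Along a convergent subsequence, use a Skorokhod representation to obtain almost sure locally uniform convergence. The limits have antisymmetric derivatives $J_{il}$, and $\dot\mu_i=-\sum_{l\sim i}J_{il}$. Wherever $\max(r_i,r_l)>0$, the function $\sigma$ is continuous. Hence $J_{il}$ lies between $0$ and $\sigma(r_i,r_l)$ at almost every such time.

It remains to treat edges inside the set $Z$ of empty bins. At almost every time, $\dot\mu_i=0$ for all $i\in Z$. The flows into $Z$ are non-negative and sum to zero, so they all vanish. The flows inside $Z$ then have zero divergence, and can be replaced by zero without changing $\dot\mu$. This gives (3).

For a saturating policy, Definition 3(a) gives $\gamma\ge\eta$ in the limit, so the limit is positive for $t>0$. Definition 3(b) then applies on every compact subinterval of $(0,\infty)$ once $N$ is large, and gives $\gamma\equiv1$. Uniqueness yields convergence in probability. Finally, saturating policies exist by the computation in Section IV-A, so a saturated trajectory exists for every initial distribution. ∎
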